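# Load and Power-Efficiency Limits of Memoryless One-Bit Scheduling in Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— The distributed energy minimization protocol of Lin, Lin and Shroff keeps the load of every node below $1/2$, which is the source of its power-efficiency ratio $2+\epsilon$. Its scheduler is memoryless and sees only which links are backlogged. We study how far the constant $1/2$ can be raised by any scheduler of this kind, even a centralized, randomized one designed for the topology. Arrivals are arbitrary sequences whose long-run rates are unknown to the scheduler. On a triangle-free graph with maximum subgraph density $\rho>1$, we prove that no such scheduler can guarantee a node load above $\rho/(2\rho-1)$. Conversely, for every integer $k\ge\rho$ with $k\ge5$ ($k\ge3$ for bipartite graphs), a maximum-matching rule is stable at all loads below $k/(2k-1)$. The threshold is therefore $1/2+\Theta(1/\rho)$ on every graph, and exactly $n/(2n-2)$ for an $n\times n$ switch with even $n\ge6$. Finally, for every load parameter in $(1/2,1)$, we give a static network on which the protocol itself, with uniformly randomized Israeli–Itai matching, is unstable for all small stepsizes from suitable initial prices.**

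***Index Terms*— Energy Minimization, Maximal Matching, Node-Exclusive Interference, Input-Queued Switches, Impossibility Results.**

## I. Introduction

When power is a convex function of rate, a wireless link saves energy by transmitting slowly and often. The power-efficiency of a network thus depends on how much air time its scheduler can deliver. Lin, Lin and Shroff [1] built a distributed cross-layer protocol around this fact. A pricing layer requests link activations at an average rate of at most $\beta$ per node, and the randomized maximal matching of Israeli and Itai [2] carries them out. For a second-order power-rate law, the power used is essentially within a factor $1/\beta$ of the optimum. Maximal matching is stable for $\beta<1/2$ [3], [4], which gives the ratio $2+\epsilon$.

The analysis in [1] charges each backlogged link as if only one link in its neighborhood were served, and the authors observe that actual matchings often do better. This suggests raising $\beta$, perhaps with a better rule for choosing the matching. In this paper, we determine how much can be gained without giving the scheduler more information. We allow an arbitrary randomized map from the set of backlogged links to a matching, and call it a *one-bit scheduler*.

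Earlier negative results concern particular rules or subclasses. Chaporkar, Kar and Sarkar [5] show that the guarantee for maximal scheduling is tight for a badly chosen maximal scheduler. Mneimneh and Siu [6] prove that output-priority switch schedulers need speedup 2, and deduce that being maximal, or of maximum size, does not by itself guarantee more. Maximum-size matching can also lose throughput under Bernoulli traffic [7], even in a $2\times2$ switch [8]. On the positive side, static priorities can enlarge the guaranteed region [9], and throughput-optimal policies that use only emptiness bits exist for certain path-like conflict graphs [10]. To our knowledge, the best guarantee over all one-bit schedulers was not known, even for a switch.

Our contributions are as follows.

- On a triangle-free graph of density $\rho>1$, every one-bit scheduler fails on some arrival sequence whose load is arbitrarily close to $\rho/(2\rho-1)$. The example is a double star, the familiar worst case for maximal scheduling. The new step is a conservation law that locates a bad double star for an arbitrary scheduler.
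- We construct a one-bit scheduler that attains this bound when $\rho$ is an integer of at least 5, or at least 3 for bipartite graphs. We also identify exactly the bipartite graphs on which one-bit scheduling loses no throughput.
- With uniformly randomized Israeli–Itai matching, the pricing layer of [1] can itself generate destabilizing traffic from constant offered loads, for any $\beta\in(1/2,1)$. No network-independent choice of $\beta<1$ therefore improves the ratio 2.

Our examples use synchronized bursts. They do not cover independent Bernoulli arrivals, and the general bound does not cover schedulers with memory.

Section II gives the model. Section III proves the general limit, and Section IV presents the scheduler that attains it. Section V treats the protocol of [1], and Section VI concludes.

## II. Problem Formulation

Let $G=(V,E)$ be a finite simple graph with at least one link, and let $N(v)$ be the set of links at node $v$. Link directions matter only in Section V. Under node-exclusive interference, the links served in a time-slot form a matching. The *density* of $G$ is
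$$\rho=\max_{H\subseteq G}\frac{|E(H)|}{|V(H)|}.$$
An $n\times n$ switch is the graph $K_{n,n}$, for which $\rho=n/2$.

We use the virtual queueing system of [1]. Link $e$ receives $t_e(m)\in\{0,1\}$ packets in slot $m$. Its backlog starts at zero and evolves as
$$\nu_e(m+1)=\nu_e(m)+t_e(m)-\mathbf 1_{\{e\in\mathcal M(m)\}},$$
where $\mathcal M(m)$ is a matching contained in the *backlogged set* $S(m)=\{e:\nu_e(m)\ge1\}$.

A *one-bit scheduler* assigns to each $S\subseteq E$ a distribution $\pi_S$ on the matchings in $S$. Given the past, $\mathcal M(m)$ has law $\pi_{S(m)}$. The distributions may depend on $G$ and on node identities in any way, and the matchings need not be maximal. The scheduler has no memory or clock, and does not know the arrival rates. Examples include the algorithm of [2], parallel iterative matching [11], static priorities, and maximum-size matching with memoryless tie-breaking.

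We consider two descriptions of traffic.

- The arrivals have *load at most $\beta$* if the limits $\lambda_e=\lim_{M\to\infty}\frac1M\sum_{m<M}t_e(m)$ exist and $\sum_{e\in N(v)}\lambda_e\le\beta$ for all $v$. This is the traffic model of [3].
- The arrivals are *$(\sigma,\beta)$-regulated* if the links at each node receive at most $\beta M+\sigma$ packets in any $M$ consecutive slots.

The system is *stable* if $\nu_e(m)/m\to0$ almost surely for every $e$. A backlog *grows linearly* if $\liminf_m\nu_e(m)/m>0$.

Let $\beta^*(G)$ be the supremum of those $\beta\le1$ for which some one-bit scheduler is stable under every arrival sequence of load at most $\beta$. Maximal matching gives $\beta^*(G)\ge1/2$. On a bipartite graph, a scheduler that sees queue lengths can support every load below 1 [3].

## III. A Limit for All One-Bit Schedulers

Fix a one-bit scheduler and a triangle-free subgraph $H$ with $\rho_H=|E(H)|/|V(H)|>1$. Fix $\beta$ with
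$$\frac{\rho_H}{2\rho_H-1}<\beta\le1. \tag{1}$$
All links in this section belong to $H$.

### A. The Share of a Link at a Node

For a nonempty set $S$ of links at one node, let $p_S(f)$ be the probability that $f$ is served under $\pi_S$. Then $\sum_{f\in S}p_S(f)\le1$.

Suppose that this sum is zero for some $S$. Give one packet to all links of $S$ simultaneously, once every $\lceil |S|/\beta\rceil$ slots. Nothing is ever served, and all conclusions of Theorem 3 below hold. We may therefore assume that the sum is always positive.

We want to keep a node busy with a burst while one of its links, $e$, receives little service. The burst must also drain while $e$ remains backlogged. A scheduler could prevent this by giving $e$ absolute priority in some state reached during the drain. The next definition excludes such states.

A set $S$ of links at $u$ is a *witness* for $e\in S$ if, for every $S'$ with $\{e\}\subsetneq S'\subseteq S$, some link $f\ne e$ has $p_{S'}(f)>0$. The set $\{e\}$ is always a witness. Define the *share* of $e$ at $u$ by
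$$w_u(e)=\min\{p_S(e): S\text{ is a witness for }e\text{ at }u\}.$$

*Lemma 1:* The shares at each node sum to at most 1.

*Proof:* Let $C$ be the set of links with positive share at $u$, and assume that it is nonempty. Call $S\subseteq C$ *degenerate* if $|S|\ge2$ and at most one link has $p_S(f)>0$.

Suppose that a degenerate set exists, and take a minimal one, $S$. Exactly one link $f\in S$ has $p_S(f)>0$. Choose $e\in S\setminus\{f\}$. In state $S$, the link $f\neq e$ can be served. By minimality, in each proper subset of $S$ with at least two links, at least two links can be served. Thus $S$ is a witness for $e$. Since $p_S(e)=0$, this contradicts $e\in C$.

Hence $C$ has no degenerate subset, so it is a witness for each of its members. It follows that $\sum_e w_u(e)\le\sum_{e\in C}p_C(e)\le1$. ∎

Summing Lemma 1 over the nodes of $H$, we find a link $e=\{u,v\}$ whose shares $w_u=w_u(e)$ and $w_v=w_v(e)$ satisfy
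$$w_u+w_v\le1/\rho_H<1. \tag{2}$$
Let $S_u$ and $S_v$ be witnesses attaining these shares. We call their members other than $e$ *side links*. Since $H$ has no triangle, the side links end in distinct leaves. Thus $S_u\cup S_v$ is a *double star* with center $e$.

### B. Starving a Link with Small Shares

We will present the scheduler with $S_u$ for a fraction $\tau$ of the time, and with $S_v$ for the rest. The choice $\tau=(1-w_v)/(2-w_u-w_v)$ balances the two nodes:
$$\tau+(1-\tau)w_v=(1-\tau)+\tau w_u=\frac{1-w_uw_v}{2-w_u-w_v}\triangleq\beta_0. \tag{3}$$
By (1) and (2), $1/2\le\beta_0<\beta$. Choose $\delta>0$ such that $\beta_0+3\delta\le\beta$ and $\max(w_u,w_v)+\delta<1$.

Let $J=\max(|S_u|,|S_v|)$. Choose $\kappa\in(0,1]$ such that a side link is served with probability at least $\kappa$ whenever the backlogged set contains a side link and lies within $S_u$ or within $S_v$. Such a $\kappa$ exists by the witness property and the positivity assumption of Section III-A. Put $\gamma=\delta/(8+24J/\kappa)$.

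A *phase of size $\ell$ at $u$* consists of slots $0,\dots,\ell+g+g'$, where $g=\lceil\gamma\ell\rceil$ and $g'=\lceil6Jg/\kappa\rceil$. Each link $f\in S_u$ receives one packet in each of the first $n_f$ slots, where
$$n_e=\lceil(w_u+\delta)\ell\rceil,\qquad n_f=\lceil p_{S_u}(f)\ell\rceil+g\quad(f\ne e).$$
There are no other arrivals. A phase at $v$ is defined symmetrically.

*Lemma 2:* There is $c>0$ such that the following holds for all large $\ell$. Suppose that no link other than $e$ is backlogged when a phase of size $\ell$ begins. With conditional probability at least $1-\exp(-c\ell)$, the same is true when it ends, and $\nu_e$ has increased by at least $\delta\ell/2$.

The proof is in Appendix A. Alternating the two kinds of phase gives our first main result.

*Theorem 3:* Let $H$ be a triangle-free subgraph of $G$ with $\rho_H>1$, and let $\beta$ satisfy (1). For every one-bit scheduler on $G$, the following hold.

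(a) There is a deterministic arrival sequence of load at most $\beta$ under which, with probability at least $1/2$, some backlog grows linearly. Hence
$$\beta^*(G)\le\frac{\rho_H}{2\rho_H-1}.$$

(b) There is $c>0$ such that, for every large $\sigma$, some periodic $(\sigma,\beta)$-regulated sequence drives a backlog to $\exp(c\sigma)$ with probability at least $1/2$.

(c) For some finite $\sigma$, a $(\sigma,\beta)$-regulated source that observes the backlogs makes a backlog grow linearly almost surely.

In each case the loaded links form a tree. The constants may depend on the scheduler.

The proof is in Appendix B.

*Remark:* The bursts in part (a) become longer over time. With a fixed period, two phases may occasionally overlap, and we have no control over the scheduler in the resulting states. Parts (b) and (c) describe what our argument gives for bounded bursts.

## IV. A Scheduler That Attains the Limit

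### A. The Ownership Scheduler

For a fixed sum $w_u+w_v<1$, the value in (3) is largest when one share is zero. This suggests making one endpoint responsible for each link.

Let $k\ge\rho$ be an integer and put $\omega=1/k$. By Hakimi's orientation theorem [12], each link can be assigned to one endpoint, its *owner*, so that no node owns more than $k$ links. Fix such an assignment.

We also use the Gallai–Edmonds theorem [13, Ch. 3]. In the graph formed by the backlogged set $S$, let $D$ be the set of nodes missed by some maximum matching. Let $A$ be their neighbors outside $D$, and let $C$ be the remaining nodes. The theorem gives the following facts.

- The subgraph on $C$ has a perfect matching.
- Deleting any node from a component of $D$ leaves a graph with a perfect matching. Thus each component is a single node or has at least three nodes. In a bipartite graph, each is a single node.
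- The nodes of $A$ can be matched into distinct components of $D$.

Given $S$, the *ownership scheduler* proceeds as follows.

1) Consider nonnegative weights $x$ on the links of $S$ between $A$ and $D$, with total weight exactly 1 at each node of $A$ and at most 1 at each component of $D$. Write $x(u)$ for the total at node $u$.
2) *Mark* such a link if its owner is in $A$ and its other end is a single-node component. Choose $x$ to maximize the total marked weight. Subject to this, minimize $\sum x(u)^2$ over the single-node components.
3) Sample a matching of $A$ into distinct components, with link marginals $x$. This is possible because bipartite matching polytopes are integral.
4) In each component of $D$, set aside the node matched in Step 3, or a uniformly random node if there is none. Match the rest of the component perfectly. Add a perfect matching of $C$.

The result is a maximum matching of $S$. The rule is centralized, but it depends only on $S$.

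*Lemma 4:* Let $e\in S$ have owner $v$ and other end $u$. Let $a$ be the probability that $u$ is served. Let $b^+$ and $b^-$ be the probabilities that $v$ is served on a link that it owns and on one that it does not own, respectively. At least one of the following holds:

(i) $a=1$;

(ii) $a\ge\omega$ and $b^+=1$;

(iii) $a\ge2/3$, $b^++b^-\ge2/3$, and $G$ is not bipartite.

*Proof:* If $u\in A\cup C$, then (i) holds. If $u$ lies in a component with at least three nodes, then $v$ lies in the same component or in $A$. Step 4 then gives (iii).

Otherwise $u$ is a single-node component, $e$ is marked, and $a=x(u)$. Suppose that $x(u)<1$. Any weight on an unmarked link at $v$ could be partly moved to $e$, increasing the marked weight. So all weight at $v$ is on marked links, and $b^+=1$.

There are at most $k$ marked links at $v$. If $x(u)<1/k$, another of them, say $\{v,u'\}$, has weight above $1/k$. Then $x(u')>x(u)$. Moving a little weight from that link to $e$ preserves the marked weight and decreases the sum of squares, a contradiction. Hence (ii) holds. ∎

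### B. Stability and the Threshold

*Theorem 5:* Let $k\ge\rho$ be an integer. The ownership scheduler is stable in each of the following cases.

(a) The load is at most $\beta<k/(2k-1)$, and either $k\ge5$, or $k\ge3$ and $G$ is bipartite.

(b) The arrivals are $(\sigma,\beta)$-regulated with $\beta<\frac12+\frac1{6k}$, and $k\ge3$. Here the source may observe the backlogs, and link rates need not exist.

(c) The load is at most $\beta<1$, $k=1$, and $G$ is bipartite.

The proof is in Appendix C. It follows the fluid method of [3], with a correction to the usual quadratic Lyapunov function. In part (a) this correction depends on the arrival rates, although the scheduler does not.

*Corollary 6:*

(a) If $G$ is triangle-free with integer density $\rho\ge5$, or bipartite with integer density $\rho\ge3$, then $\beta^*(G)=\rho/(2\rho-1)$. In particular,
$$\beta^*(K_{n,n})=\frac{n}{2n-2}\qquad\text{for even }n\ge6.$$

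(b) For triangle-free graphs, $\beta^*(G)=\frac12+\frac1{4\rho}+O(\rho^{-2})$. For all graphs, $\beta^*(G)=\frac12+\Theta(1/\rho)$. The implied constants are absolute.

(c) A bipartite graph has $\beta^*(G)=1$ if and only if each component contains at most one cycle.

*Proof:* For triangle-free graphs with $\rho>1$, apply Theorem 3 to a densest subgraph, and apply Theorem 5(a) with the smallest admissible $k$. This gives (a) and the first claim of (b).

Every graph has a bipartite subgraph containing at least half of its links. Applying this to a densest subgraph gives $\beta^*(G)\le\frac12+\frac1{2\rho-2}$ for $\rho>2$. For smaller $\rho$, use $\beta^*(G)\le1$. Theorem 5(a) with $k=\max(5,\lceil\rho\rceil)$ supplies the lower bound.

Finally, the condition in (c) is equivalent to $\rho\le1$, so (c) follows from Theorems 3 and 5(c). ∎

## V. Mapping to the Energy Minimization Protocol

In Theorem 3 we were free to choose the arrivals. In [1], they are produced by a pricing layer, which might conceivably avoid harmful patterns. We now show that it need not.

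### A. The Protocol

Link $e$ goes from $x(e)$ to $r(e)$ and uses power $h_e(R)$ at rate $R\in[0,a_e]$. Node $v$ offers a constant load $T_{vd}$ to destination $d$. It keeps prices $\mu_v$ and $q_v^d$, with $q_d^d=0$. Define
$$\Delta_e=\max_d\,(q^d_{x(e)}-q^d_{r(e)}),\qquad \psi_e(\Delta)=\max_{0\le R\le a_e}\{\Delta R-h_e(R)\}.$$
The link *fires*, meaning that $t_e(m)=1$, exactly when
$$\psi_e(\Delta_e)\ge\mu_{x(e)}+\mu_{r(e)}. \tag{4}$$
It then books the maximizing rate for the maximizing destination. The booked transmission takes place when the corresponding virtual packet is served. With $f_e^d$ denoting the booked rates and $\alpha$ the stepsize, the updates are
$$\mu_v\leftarrow\Big[\mu_v+\alpha\Big(\sum_{e\in N(v)}t_e-\beta\Big)\Big]^+,$$
$$q_v^d\leftarrow\Big[q_v^d+\alpha\Big(T_{vd}+\sum_{r(e)=v}f_e^d-\sum_{x(e)=v}f_e^d\Big)\Big]^+.$$
As in [1], an instance is *strictly feasible* if the node budgets $\beta$ and the flow constraints can all be met with strict inequality.

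### B. Instability Above One Half

Call a scheduler *$K$-fair* if it has the following property. Whenever the backlogged set is a double star with $j$ side links at one end, the center is served with conditional probability at most $K/(j+1)$.

The Israeli–Itai algorithm with uniform choices is 8-fair. In each of its rounds, every node proposes along a random remaining link, and every node that receives proposals accepts a random one. Each node then picks at random one of its at most two accepted links. A link picked by both ends is matched.

To verify fairness, let $u$ have $j\ge1$ side links, and consider a round in which the center $\{u,v\}$ remains. The center can be matched only if $u$ proposes to $v$ or accepts a proposal from $v$. All $j$ leaves propose to $u$, so this has probability at most $2/(j+1)$. With probability at least $1/4$, node $u$ proposes to a leaf and then picks that link, which removes the center. The expected number of such rounds is thus at most 4, giving the bound $8/(j+1)$.

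*Theorem 7:* Fix $\beta\in(1/2,1)$ and $K\ge1$. Let $h$ be increasing, differentiable and strictly convex on $[0,\infty)$, with $h(0)=0$. There is a strictly feasible network, with constant offered loads and power function $h$ on every link, that has the following property. For every sufficiently small $\alpha$, there are initial prices from which, under every $K$-fair scheduler, a virtual backlog and a real queue grow linearly almost surely.

The proof is in Appendix D. The theorem covers both the AWGN power-rate law and its second-order approximation $h(R)=c_1R+c_2R^2$, with $c_1,c_2>0$, for which [1] derives the ratio $2+\epsilon$.

For the latter law, consider a single link with load $T$ and a large rate cap. The minimum power is $h(T)$. If the link is active at most a fraction $\beta$ of the time, convexity forces power at least $\beta h(T/\beta)$. The ratio of these tends to $1/\beta$ as $T$ grows. Thus every $\beta\le1/2$ has worst-case ratio at least 2, while Theorem 7 rules out every $\beta\in(1/2,1)$.

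Knowledge of the topology allows some improvement. Whenever the prices $\mu_v$ stay bounded, the firings are $(\sigma,\beta)$-regulated for some $\sigma$. By Theorem 5(b), the ownership scheduler then keeps the virtual system stable for $\beta<\frac12+\frac1{6k}$, where $k=\max(3,\lceil\rho\rceil)$. On planar graphs, this permits any $\beta<5/9$.

## VI. Conclusion

We have shown that the density of the network determines, up to constant factors, how far memoryless one-bit scheduling can exceed load $1/2$. The threshold is exact for triangle-free graphs of integer density at least 5, and for bipartite graphs of integer density at least 3. On dense graphs, even centralized computation gives a vanishing gain over an arbitrary maximal matching. For the protocol of [1] with uniformly randomized Israeli–Itai matching, the limit $1/2$ already appears on a static double star.

We have not determined the exact threshold at general non-integer densities, or for the $4\times4$ switch. It also remains open how the answer changes under independent Bernoulli arrivals, or when the scheduler has a small amount of memory.

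## Appendix

### A. Proof of Lemma 2

Consider a phase at $u$, and write $S=S_u$ and $p=p_S$. A link $f\in S$ is backlogged in slot $j\ge1$ of the phase if it has so far been served fewer than $n_f$ times in the phase. Indeed, if $j\le n_f$, a packet arrived in slot $j-1$. If $j>n_f$, all $n_f$ packets have arrived.

Draw $\ell$ independent samples from $\pi_S$. Use the $j$-th sample in slot $j$ if the backlogged set is then $S$. By Hoeffding's inequality, with probability at least $1-2J\exp(-2\gamma^2\ell)$, the number of samples containing $f$ differs from $p(f)\ell$ by less than $g$, for every $f\in S$.

Assume this event. Only $e$ can be served in slot 0, and $1+w_u\ell+g\le n_e$ for large $\ell$. By induction and the first paragraph, the backlogged set equals $S$ throughout slots $1,\dots,\ell$.

After slot $\ell$, each side link has at most $2g+1\le3g$ unserved packets, counting those yet to arrive. All of them arrive before the last $g'$ slots, since $n_f\le\ell+g$. In each of those slots, if a side packet remains, one is served with conditional probability at least $\kappa$. Since $\kappa g'\ge6Jg$, a Chernoff bound shows that all side packets leave, except with probability at most $\exp(-3Jg/4)$.

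The number of services of $e$ during the phase is at most
$$1+w_u\ell+2g+g'\le(w_u+\delta/2)\ell$$
for large $\ell$, because $\gamma(2+6J/\kappa)=\delta/4$. Since $e$ receives at least $(w_u+\delta)\ell$ packets, the lemma follows. ∎

### B. Proof of Theorem 3

A *round of size $L$* is a phase of size $\lceil\tau L\rceil$ at $u$, followed by a phase of size $\lceil(1-\tau)L\rceil$ at $v$. For large $L$, it lasts between $L$ and $2L$ slots.

A large phase of size $\ell$ at $u$ brings at most $(1+2\delta)\ell$ packets to $u$ and at most $(w_u+2\delta)\ell$ to $v$. The symmetric bounds hold for a phase at $v$. By (3), a round brings at most $(\beta_0+2\delta)L+O(1)\le\beta L$ packets to each of $u$ and $v$. A leaf has only one loaded link, so the same bound holds there.

Call a phase *good* if the conclusion of Lemma 2 holds, and call a round good if both its phases are. A round that begins with empty side links is good with conditional probability at least $1-\exp(-c'L)$, for some $c'>0$. A good round increases $\nu_e$ by at least $\delta L/2$.

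(a) Use rounds of sizes $L_0,L_0+1,L_0+2,\dots$. As $L\to\infty$, both the length of a round and its number of packets on each link, divided by $L$, converge. The current round is also negligible compared with the elapsed time. Hence the link rates exist, and the load is at most $\beta$. Choose $L_0$ large enough that $\sum_{L\ge L_0}\exp(-c'L)\le1/2$. With probability at least $1/2$ all rounds are good, and then $\liminf_m\nu_e(m)/m\ge\delta/4$.

(b) Repeat a round of size $L=\lfloor\sigma/2\rfloor$. Any interval consists of whole rounds and at most two partial ones, so the sequence is $(\sigma,\beta)$-regulated. With probability at least $1/2$, the first $\lfloor\exp(c'L)/2\rfloor$ rounds are all good. The backlog of $e$ is then exponential in $\sigma$.

(c) Use the sequence in (b), but prolong each phase, without arrivals, until its side links are empty. Inserting empty slots preserves regulation, and every phase now satisfies the hypothesis of Lemma 2.

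A good phase needs no prolongation. Any other phase has nominal length at most $2\ell$ and leaves at most $2\ell$ side packets. Its prolongation is stochastically dominated by a sum of $2\ell$ geometric variables of mean $1/\kappa$. The conditional mean increase of $\nu_e$ over a phase is therefore at least
$$(1-\exp(-c\ell))\frac{\delta\ell}{2}-\exp(-c\ell)\Big(2\ell+\frac{2\ell}{\kappa}\Big)\ge\frac{\delta\ell}{4}$$
for large $\ell$.

For fixed $L$, phase lengths and backlog increments have uniformly bounded conditional second moments. By the strong law for martingale differences, almost surely $j$ phases take $O(j)$ slots and build a backlog of $\Omega(j)$, while the $j$-th phase has length $o(j)$. Thus $\nu_e$ grows linearly. ∎

### C. Proof of Theorem 5

*Two service inequalities.* Let $k\ge3$. Put $\eta=0$ if $G$ is bipartite, and $\eta=1/2$ otherwise. Each case of Lemma 4 gives
$$a+(1-\omega)b^++\eta b^-\ge1. \tag{5}$$

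Each case also gives $a\ge\omega$. Suppose that $v$ has a backlogged link that it does not own. Applying Lemma 4 to that link yields $b^++b^-\ge\omega$. Then, for every $\theta\in[0,1]$,
$$a+\theta b^++b^-\ge\omega+\theta. \tag{6}$$
In case (i), this follows from $1+\theta\omega\ge\omega+\theta$. Case (ii) is immediate. In case (iii), use $\frac23(1+\theta)\ge\frac13+\theta$.

*Fluid limits.* By the martingale strong law, the cumulative service of each link almost surely differs by $o(m)$ from the sum of its conditional service probabilities. Fix such a sample path.

Suppose that $\nu(m)/m$ does not tend to zero. Rescale time and packet counts along a sequence on which it stays away from zero. By the Arzelà–Ascoli theorem, a subsequence of the arrival, service and backlog processes converges uniformly on $[0,1]$ to Lipschitz functions. The limiting backlog $y(t)$ satisfies $y(0)=0$ and $y(1)\ne0$. We will show that $y\equiv0$.

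Let $Y_v^+$ and $Y_v^-$ be the sums of $y_e$ over the links at $v$ that $v$ does and does not own. Let $Y_v=Y_v^++Y_v^-$. We work at times in $(0,1)$ where all functions under consideration are differentiable, which is almost every time.

If $y_e(t)>0$, then $e$ is backlogged throughout the corresponding neighborhood of slots. Hence (5) holds for the fluid service rates, which we again call $a,b^+,b^-$. If also $Y_v^-(t)>0$, then (6) holds. If instead $Y_v^-(t)=0$, then $\dot Y_v^-(t)=0$ by nonnegativity.

For constants $\theta_v\in[1-\omega,1]$, define
$$U=\frac12\sum_v\Big[Y_v^2-(1-\theta_v)(Y_v^+)^2\Big].$$
This function is positive unless $y=0$. Writing $v$ for the owner of $e$ and $u$ for its other end, we have
$$\dot U=\sum_e y_eF_e,\qquad F_e=\dot Y_u+\theta_v\dot Y_v^++\dot Y_v^-.$$
For (a) and (b), it suffices to prove that $F_e\le0$ whenever $y_e>0$.

*Part (a).* Let $\beta_k=1/(2-\omega)=k/(2k-1)$. Let $s$ be the total arrival rate of the links owned by $v$, and put $z=\beta_k-s$. The other links at $v$ have total rate at most $z$. Moreover,
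$$\beta_k+(1-\omega)(s+z)=1. \tag{7}$$
Choose
$$\theta_v=1-\omega+\frac{\omega z}{1-s}.$$
This lies in $[1-\omega,1]$, since $0\le z\le1-s$.

If $Y_v^->0$, then (6) and (7) give
$$F_e\le\beta+\theta_vs+z-\omega-\theta_v=\beta+(1-\omega)(s+z)-1=\beta-\beta_k<0.$$

If $Y_v^-=0$, then $\dot Y_v^-=0$, so $b^-\le z$. Using $\theta_v\ge1-\omega$, (5) and (7),
$$\begin{aligned}F_e&\le\beta+\theta_vs-a-(1-\omega)b^+\le\beta+\theta_vs+\eta z-1\\&=\beta-\beta_k+z\Big[\frac{\omega s}{1-s}+\omega+\eta-1\Big].\end{aligned}$$
Since $s\le\beta_k$, the bracket is at most $\frac1{k-1}+\frac1k+\eta-1$. This is negative when $k\ge3$ and $\eta=0$, and when $k\ge5$ and $\eta=1/2$.

*Part (b).* The fluid arrival rates may now vary in time, but their sum at each node is at most $\beta$. Take $\theta_v=\theta=1-2\omega/3$ for all $v$.

If $Y_v^->0$, then (6) gives $F_e\le2\beta-1-\omega/3<0$. If $Y_v^-=0$, then $F_e=\dot Y_u+\theta\dot Y_v$. Since $\theta\ge\max(1-\omega,\eta)$, inequality (5) gives
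$$F_e\le\beta(1+\theta)-1<(1+\omega/3)(1-\omega/3)-1<0.$$

*Part (c).* Here Lemma 4 gives $a=1$ for every backlogged link. Hence $\dot Y_u\le\beta-1$ whenever $Y_u^->0$.

Suppose that $v$ attains $\max_vY_v>0$. If $Y_v^-=0$, all its backlog is on the single link that it owns. The other end $u$ of that link then also attains the maximum, and $Y_u^->0$. So some maximizer always has negative derivative. Where the maximum is differentiable, its derivative equals that of every maximizer. The maximum therefore cannot leave zero. ∎

### D. Proof of Theorem 7

*The network.* Let $\lambda=\beta-1/2$, and choose $n$ with $K\ln(n+1)/n<\lambda$. Put
$$R=4(n+3),\qquad T=\frac{R}{2n},\qquad \Gamma=\frac{TR}{4}>n+3.$$

There are two destinations, $u$ and $v$. Each has $n$ leaves. A leaf sends load $T$ to its own destination over a side link with rate cap $2R$. The center link $e$ goes from $u$ to $v$ and has cap $R$. Node $u$ offers load $\lambda R$ to $v$. We also include a link from $v$ to $u$ with cap $R$, so that every node can reach both destinations. This link will never fire.

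Running the links at their caps uses a fraction $\lambda+1/4<\beta$ of the time at $u$ and at $v$. The spare time can carry a small extra flow from every node to each destination. The instance is therefore strictly feasible.

*Initial prices.* Let $\bar q=h'(R)$ and $\bar\mu=\bar qR-h(R)$. Strict convexity gives $\bar\mu>0$. For a side link, the function $\psi$ in (4) is nondecreasing, with $\psi(\bar q)=\bar\mu$ and $\psi'(\bar q)=R$. Since $TR=4\Gamma$, for small $\alpha$ we have
$$\psi(\bar q-\alpha T)<\bar\mu-2\alpha\Gamma. \tag{8}$$

Set $\mu_0=\bar\mu-\alpha\Gamma$ and $q_0=(h(R)+2\mu_0)/R$. Note that $q_0\to\bar q+\bar\mu/R>\bar q$ as $\alpha\to0$. The initial prices are:

- $\mu_u=\mu_v=\mu_0$ and $q_u^v=q_0$;
- $q_z^u=\bar q$ at each leaf $z$ of $u$;
- $q_z^v=\bar q-\alpha Tn$ at each leaf $z$ of $v$;
- zero for all other prices.

*The firing pattern.* Let $\xi(m)=\lambda m-\sum_{j<m}t_e(j)$. We prove the following by induction on time.

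1) The side links of $u$ fire exactly in slots congruent to $0$ modulo $2n$, and those of $v$ exactly in slots congruent to $n$.
2) The reverse link never fires. Every firing books rate $R$, with the receiving node as destination.
3) $|\xi(m)|\le2$.

Assume the first two claims for all slots before $m$, and the third up to $m$. At either destination, the number of side-link firings before $m$ differs from $m/2$ by at most $n$. For small $\alpha$, the projection is inactive for $\mu_u$ and $\mu_v$, so
$$|\mu_u(m)-\mu_0|\le\alpha(n+2),\qquad|\mu_v(m)-\mu_0|\le\alpha(n+2). \tag{9}$$
A leaf never fires in consecutive slots and $\beta>1/2$, so its price $\mu_z$ lies in $[0,\alpha]$. For a side link, the right side of (4) thus lies strictly between $\bar\mu-2\alpha\Gamma$ and $\bar\mu$.

All prices $q$ that started at zero remain zero. For a side link, $\Delta=\bar q-\alpha Tj>0$, where $j\in\{0,\dots,2n-1\}$ is the time until its next claimed firing. By (8), it fires exactly when $j=0$, and its rate is then $R$. The reverse link has $\Delta=0$ and positive node prices, so it does not fire.

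For the center link, $\Delta_e=q_0+\alpha R\xi(m)>\bar q$. Its maximizing rate is therefore the cap $R$, and $\psi_e(\Delta_e)=2\mu_0+\alpha R^2\xi(m)$. By (9) and $R^2>2(n+2)$, it fires if $\xi(m)\ge1$ and does not fire if $\xi(m)\le-1$. Since $\xi$ changes by less than 1 per slot, $|\xi(m+1)|\le2$. This completes the induction.

*Starvation.* Every $n$ slots, all $n$ side links at one destination receive a virtual packet. At most one of them is served per slot. In the $j$-th following slot, for $1\le j\le n$, at least $n-j+1$ of them are therefore backlogged, whatever the history.

By $K$-fairness, the conditional probabilities of serving $e$ in these $n$ slots sum to at most
$$K\sum_{j=1}^n\frac1{n-j+2}\le K\ln(n+1).$$
By the martingale strong law, the long-run service rate of $e$ is almost surely at most $K\ln(n+1)/n<\lambda$. Its firing rate is $\lambda$, so $\nu_e$ grows linearly. Each service carries at most $R$ units of data, while $u$ offers $\lambda R$ per slot. The real queue at $u$ also grows linearly. ∎
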